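\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Err}{\mathcal{E}_n}
\newcommand{\Qpt}{\mathcal{Q}_{\mathrm{pt}}}
\newcommand{\QG}{\mathcal{Q}_{\mathrm{G}}}
\newcommand{\QMF}{\mathcal{Q}_{\mathrm{MF}}}
\newcommand{\Qall}{\mathcal{Q}_{\mathrm{all}}}

\title{Weight Averaging vs.\ Mixture Outputs: Sharp Approximation Rates for Bayesian Neural Networks and Mixture Density Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Barnett (2025) compare Bayesian Neural Networks (BNNs) and Mixture Density Networks (MDNs) on non-degenerate Gaussian mixtures whose parameters are $s$-H\"older functions of $d$ covariates. Their two Kullback--Leibler bounds share an approximation term of order $n^{-2s/d}$, where $n$ is the width. We determine how far this term can be lowered for uniform covariates and ReLU networks of fixed, sufficiently large depth. Put $V=n^2\log n$. An MDN with a fixed, sufficient number of components has worst-case error of order $V^{-2s/d}$, and we prove that Gaussian mean-field weights cannot improve this order. Other weight distributions can. For $s<d/2$, the best predictive density of a BNN whose Gaussian likelihood is narrower than the true components has worst-case error of exact order $V^{-2s/(d-2s)}$. Independent weights attain this rate. For homoscedastic regression with the correct noise level, again with $s<d/2$, the exact order is $V^{-2s/(d-s)}$. The lower bounds hold for every prior and training method. The upper bounds are explicit constructions based on random access codes, and concern what a predictive density can represent.
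\end{abstract}

\section{Introduction}\label{intro}

A regression model that reports uncertainty must approximate a whole conditional density, and the size of the network limits how well it can do so. Two standard models use their networks in different ways. A Mixture Density Network (MDN) has one weight vector and outputs the parameters of a Gaussian mixture \citep{bishop}. A Bayesian Neural Network (BNN) averages a likelihood over a distribution of weight vectors \citep{mackay,neal}. In practice this distribution is often a product of Gaussians \citep{blundell}.

\citet{ghosh} compare the two models when the truth is a Gaussian mixture with $s$-H\"older parameter functions on a $d$-dimensional domain. Their Theorems 1 and 2 state Kullback--Leibler (KL) bounds with the same approximation term $Kn^{-2s/d}$, for width $n$ and $K$ components. The terms agree because the Bayesian argument concentrates the weights near one good network. They also argue that a restrictive variational family adds a bias, but give no lower bound. This leaves two questions. What is the smallest approximation term for each model, and does the variational family change its order?

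For a single network the answer is well understood. Bit extraction \citep{bmm,yarotsky,lu} lets a ReLU network of fixed depth store about
\[
V=n^2\log n
\]
bits. \citet{syz} obtain the optimal uniform error $V^{-s/d}$ for $s\le1$; see \citet{nagler} for general smoothness. Lower bounds in $L^p$ are given by \citet{achour} and \citet{siegel}. These lower bounds rest on the VC dimension, and do not apply to an average over weights. For such averages, \citet{foong} and \citet{farquhar} prove universality of mean-field networks with two hidden layers as the width grows, without sharp rates. \citet{masegosa} and \citet{morningstar} show that, under misspecification, a predictive density can be better than every member of the model. To our knowledge, the size of this gain on a smoothness class has not been determined.

We work at fixed, sufficiently large depth and fixed $K$, and make three contributions. (i) \emph{Parametric families.} A variational family that is affine in $P$ parameters, in the sense of Section~\ref{bnn}, has worst-case error at least of order $(P\log(Pn))^{-2s/d}$. Thus Gaussian mean-field BNNs cannot improve the MDN rate $V^{-2s/d}$. (ii) \emph{Unrestricted families.} For $s<d/2$ and a Gaussian likelihood narrower than the true components, the exact order is $V^{-2s/(d-2s)}$, and a product distribution attains it. (iii) \emph{Correct noise level.} For $s<d/2$ and homoscedastic regression with the true noise level in the likelihood, the exact order is $V^{-2s/(d-s)}$. For example, with Lipschitz parameters in three dimensions, the term $n^{-2/3}$ of \citet{ghosh} becomes $n^{-4/3}$, $n^{-4}$ and $n^{-2}$ in these three settings, apart from logarithms.

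The proofs draw on several earlier ideas. The lower bounds count sign patterns as in \citet{bmm}, and use Maurey's device of replacing an expectation by a sample average. Correlation with random signs was used by \citet{jiao} for norm-constrained networks, where the denominator $d-2s$ also appears. The upper bounds adapt random access codes \citep{antv,almo}, the simulation of a distribution by selecting among shared samples \citep{harsha}, and limited independence of random polynomials \citep{joffe}. We claim no novelty for the deterministic rate, and prove it only for completeness.

Section~\ref{prelim} fixes notation, and Sections~\ref{bnn} and~\ref{mdn} define the models. Section~\ref{theory} contains the results, and Section~\ref{discuss} discusses their scope. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{prelim}

The covariate $X$ is uniform on $\mathcal X=[0,1]^d$, and $\phi(\cdot\,;\mu,\sigma^2)$ is the Gaussian density. For densities $f$ and $p$ we use $\KL(f\|p)=\int f\log(f/p)$ and the inequalities
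\begin{equation}\label{eq:basic}
\tfrac12\|f-p\|_1^2\le \KL(f\|p)\le\int\frac{(f-p)^2}{p}.
\end{equation}
For $s>0$, let $[g]_s$ be the largest H\"older constant, with exponent $s-\lceil s\rceil+1$, of the derivatives of $g$ of order $\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the maximum of $[g]_s$ and the supremum norms of the derivatives of order at most $\lceil s\rceil-1$.

A network has $L$ fully connected hidden layers of $n$ ReLU units and an affine output layer. Its weights, which include the biases, form an unrestricted vector $w\in\R^W$. Narrower and shallower networks are included by padding.

\section{Bayesian Neural Networks}\label{bnn}

The \emph{Gaussian likelihood} is $p(y\mid x,w)=\phi(y;F_w(x),\tau^2)$, where $F_w$ is the network output and $\tau$ is a constant. A distribution $q$ on $\R^W$ gives the predictive density $p_q(y\mid x)=\E_{w\sim q}\,p(y\mid x,w)$. The approximation error of a family $\cQ$ on a class $\cP$ is
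\[
\Err(\cP,\cQ)=\sup_{f^*\in\cP}\ \inf_{q\in\cQ}\ \E_X\KL\big(f^*(\cdot\mid X)\,\|\,p_q(\cdot\mid X)\big).
\]
We consider four nested families. They are the point masses $\Qpt$, the products of possibly degenerate Gaussians $\QG$, all product distributions $\QMF$, and all distributions $\Qall$.

Call $\cQ$ \emph{affine with $P$ parameters} if it consists of the laws of
\[
w=Z_0+Z_1\theta,\qquad\theta\in\R^P,
\]
where the random vector $Z_0$ and the random matrix $Z_1$ have a fixed, arbitrary joint law. The families $\Qpt$ and $\QG$ are affine with $P=W$ and $P=2W$. Other examples are dropout at fixed rates ($P=W$), equally weighted ensembles of $S$ networks ($P=SW$), and all Gaussians ($P=W+W^2$).

A small example shows what averaging can add. Fix signs $\xi_1,\dots,\xi_\ell$ with $\ell$ odd. Draw independent uniform signs $e_i$, and record the bit $\beta=\operatorname{sign}\sum_ie_i\xi_i$. Then $\xi_i\,\E(\beta e_i)$ is of order $\ell^{-1/2}$ for every $i$. So one bit can steer $\ell$ marginal distributions, each by a small amount. At resolution $h$, a H\"older function needs $h^{-d}$ corrections of size $h^s$. This suggests taking $\ell=h^{-2s}$ and storing only $h^{-(d-2s)}$ bits. The proof must also generate the $e_i$ inside the network, reproduce an entire density, and keep the weights independent.

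\section{Mixture Density Networks}\label{mdn}

The \emph{mixture likelihood} uses a network with $3K$ outputs:
\[
p(y\mid x,w)=\sum_{k=1}^K\pi_k(x)\,\phi\big(y;\mu_k(x),\sigma_k^2(x)\big).
\]
The $\pi_k$ are the softmax of $K$ outputs, the $\mu_k$ are $K$ outputs, and the $\sigma_k$ are $K$ outputs clipped to $[\tau,\sigma_{\max}]$. Using a separate network for each parameter function only changes the width by the factor $3K$. An MDN is this likelihood with $q\in\Qpt$. The Gaussian likelihood is the case $K=1$ with the scale held at $\tau$.

\section{Theoretical results}\label{theory}

\paragraph{Assumptions.}
\begin{itemize}
\item[(A1)] (\textbf{True model}). For a fixed $M\ge2$,
\[
f^*(y\mid x)=\sum_{k=1}^M\pi^*_k(x)\,\phi\big(y;\mu^*_k(x),\sigma_k^{*}(x)^2\big),
\]
and all parameter functions have $C^s$ norm at most a fixed $\Lambda\ge\max(1,\sigma_{\max})$.
\item[(A2)] (\textbf{Non-degeneracy}). We have $\pi_k^*\ge\varepsilon$ and $\sigma_{\min}\le\sigma_k^*\le\sigma_{\max}$, for fixed $\varepsilon\in(0,1/M]$ and $0<\sigma_{\min}<\sigma_{\max}$.
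\item[(A3)] (\textbf{Architecture}). The numbers $K\ge1$, $\tau\in(0,\sigma_{\min}]$ and $L\ge L_0(s,d)$ are fixed, and $n$ is sufficiently large. In particular $W\asymp n^2$.
\end{itemize}
The depth $L_0(s,d)$ comes from the constructions. The lower bounds hold for every fixed $L\ge2$.

Let $\cP$ be the class defined by (A1)--(A2). It contains the homoscedastic class
\[
\cP_0=\{\phi(y;\mu(x),\sigma_{\min}^2):\|\mu\|_{C^s}\le1\},
\]
obtained by taking identical components. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the fixed quantities but not on $n$, $P$ or $f^*$. The letter $A$ denotes a fixed integer exponent, which may be chosen as large as needed.

The first three lemmas serve the lower bounds. Put
\[
t(y)=\max(-1,\min(y,1)),\qquad v_w(x)=\int t(y)\,p(y\mid x,w)\,dy.
\]
Nets are taken in the maximum norm, and $|\cdot|$ is the Euclidean norm.

\begin{lemma}[Covering numbers]\label{lem:cover}
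Let $w_1,\dots,w_m:\R^P\to\R^W$ be affine maps, $x_1,\dots,x_m\in\mathcal X$, and $0<\delta<1$. For either likelihood, the set $\{(v_{w_i(\theta)}(x_i))_{i\le m}:\theta\in\R^P\}$ has a $\delta$-net of log-cardinality at most $CP\log(mn/\delta)$.
\end{lemma}
\begin{proof}See Section~\ref{pf:cover}.\end{proof}

\begin{lemma}[Correlation with random signs]\label{lem:corr}
Let $\xi$ be uniform on $\{-1,1\}^m$. Let $v$ be a random vector, possibly dependent on $\xi$, whose range has a $\delta$-net of cardinality at most $e^H$. Then
\[
\frac{\E\langle\xi,v\rangle}{m}\le\delta+\sqrt{\frac{2H}{m}}\left(\sqrt{\frac{\E|v|^2}{m}}+\delta\right).
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:corr}.\end{proof}

\begin{lemma}[Test densities]\label{lem:test}
Let $1/h$ be a positive integer and $m=h^{-d}$. There are a number $b\in(0,1)$ with $b\asymp h^s$ and densities $f_\xi\in\cP_0$, $\xi\in\{-1,1\}^m$, with means bounded by $h^s$, that have the following property. If $\Err(\cP_0,\cQ)<2^{-d-5}b^2$, then there are points $x_1,\dots,x_m$ and laws $q_\xi\in\cQ$ such that
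\begin{equation}\label{eq:test}
\int t(y)f_\xi(y\mid x_i)\,dy=b\xi_i,\qquad
\E_\xi\frac1m\sum_{i=1}^m\big\|f_\xi(\cdot\mid x_i)-p_{q_\xi}(\cdot\mid x_i)\big\|_1\le\frac b4 .
\end{equation}
\end{lemma}
\begin{proof}See Section~\ref{pf:test}.\end{proof}

For the upper bounds it is convenient to allow threshold units $\mathbf 1\{z\ge0\}$. A \emph{circuit} is a network of depth $O(1)$ with ReLU and threshold units and independent weights, in which all weights entering threshold units are constant. It is \emph{small} if its width is $O(\sqrt n)$. A circuit can generate a uniform variable on $[0,1]$ as the bias of a ReLU unit with no inputs.

\begin{lemma}[Network arithmetic]\label{lem:arith}
\leavevmode
\begin{itemize}
\item[(a)] Small circuits with constant weights compute any right-continuous step function with at most $\sqrt n$ steps, the floor of a number in $[0,n^A]$, and the product of two integers in $[-n^A,n^A]$. They also extract a block of binary digits of given length, at a variable position, from an integer in $[0,n^A]$.
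\item[(b)] For $\nu=O(n)$, a circuit of width $O(\nu+\sqrt n)$ looks up entries in a table of $\nu^2$ numbers in $[0,n^A]$. Each entry is a single weight entering a ReLU unit, and the other weights do not depend on the entries.
\item[(c)] If the mean outputs of a circuit are bounded, its predictive KL error at any $f^*\in\cP$ is a limit of the errors of ReLU networks with independent weights, comparable width and depth $O(1)$. If the circuit has constant weights, so do these networks.
\end{itemize}
\end{lemma}
\begin{proof}See Section~\ref{pf:arith}.\end{proof}

Replacing $n$ by $\lfloor n/C\rfloor$ changes $V$ by a constant factor. It therefore suffices to construct circuits of width $O(n)$ with bounded mean outputs, for inputs in $[0,1)^d$.

Let $r_0=\lfloor s\rfloor+1$. Let $\zeta\in\R^d$ have independent coordinates, each a sum of $r_0$ independent uniform variables on $[0,1]$. For $x\in\mathcal X$ define
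\[
B_{j,k}(x)=\Pr\big(\lfloor2^jx+\zeta\rfloor=k\big),\qquad k\in\{0,\dots,2^j+r_0-1\}^d .
\]
These are the tensor-product B-splines of degree $r_0$ with knots in $2^{-j}\mathbb Z$. They sum to one over $k$, and $\int_{\mathcal X}B_{j,k}\le2^{-jd}$.

\begin{lemma}[Spline approximation]\label{lem:spline}
Every $g\in C^s(\mathcal X)$ has a uniformly convergent expansion $g=\sum_{j\ge0}\sum_kc_{j,k}B_{j,k}$ with
\[
|c_{0,k}|\le C\|g\|_{C^s},\qquad |c_{j,k}|\le C2^{-js}[g]_s\quad(j\ge1).
\]
If $\|g\|_{C^s}=O(1)$, a circuit of width $O(n)$ with constant weights approximates $g$ within $CV^{-s/d}$ on $[0,1)^d$. If $2^{j_0d}\le n^2$, another such circuit approximates the sum of the levels $j\le j_0$ within $n^{-A}$.
\end{lemma}
\begin{proof}See Section~\ref{pf:spline}.\end{proof}

The next two lemmas supply the gain from averaging. A \emph{perturbation} is a step function on $[0,1)$ with integral zero and at most $\sqrt n$ steps. Its $L^r[0,1)$ norm is written $\|\cdot\|_r$.

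\begin{lemma}[Storing marginals in independent weights]\label{lem:code}
Fix an even $r\ge4$. Let $\psi_1,\dots,\psi_m$ be perturbations with $\|\psi_i\|_r\le a$ and $m\le n^A$. Let $1\le\nu\le n$ be an integer and $\ell=\lceil m/(\nu^2\lfloor\log_2n\rfloor)\rceil$. There is a circuit of width $O(\nu+\sqrt n)$ whose output on input $i$ has a density $1+\hat\psi_i\ge1/2$ on $[0,1)$, with
\[
\Big(\frac1m\sum_{i=1}^m\|\hat\psi_i-\psi_i\|_2^2\Big)^{1/2}\le Ca\Big[(\ell a^2)^{(r-2)/4}+n^{-A}\Big].
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:code}.\end{proof}

\begin{lemma}[Multilevel sampling]\label{lem:multi}
Let $0\le j_1\le J=O(\log n)$. For $j_1\le j\le J$, suppose that a small circuit computes a random index $I_j(x)$ in a set of size $O(2^{jd})$, with $\int_{\mathcal X}\Pr(I_j(x)=i)\,dx\le2^{-jd}$ for all $i$. Let $\psi_{j,i}$ be perturbations with $\|\psi_{j,i}\|_r\le C_ra_j$ for every finite $r$. Suppose that, for a fixed $\eta>0$,
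\begin{equation}\label{eq:budget}
a_j^2\big(1+2^{jd}/V\big)\le C2^{-6\eta(J-j)}.
\end{equation}
Then a circuit of width $O(n)$ outputs a variable $U(x)$ with density $1+\hat\psi_x\ge1/2$ on $[0,1)$, where
\[
\Big(\int_{\mathcal X}\Big\|\hat\psi_x-\sum_{j=j_1}^J\E\,\psi_{j,I_j(x)}\Big\|_2^2\,dx\Big)^{1/2}
\le C\sum_{j=j_1}^Ja_j\big(2^{-A(J-j)}+n^{-A}\big).
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:multi}.\end{proof}

\begin{lemma}[Discretizing the mixing law]\label{lem:disc}
Let $\tau<\sigma_{\min}$, $f^*\in\cP$, $T=\lceil\log n\rceil$ and $\cY=T^{-1}\mathbb Z\cap[-T,T]$. There are positive probability mass functions $\gamma_x$ on $\cY$, with each absolute moment bounded uniformly in $x$, $n$ and $f^*$, such that the following hold.
\begin{itemize}
\item[(a)] Put $\tilde f_x=\sum_z\gamma_x(z)\phi(\cdot\,;z,\tau^2)$. Every mixture $p$ of the densities $\phi(\cdot\,;z,\tau^2)$, $z\in\cY$, satisfies $\KL(f^*(\cdot\mid x)\|p)\le\KL(\tilde f_x\|p)+Ce^{-cT^2}$.
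\item[(b)] If $Q\subset\mathcal X$ is a cube of side $O(n^{-1/(4d)})$ with lower corner $x_Q$, then $x\mapsto\gamma_x(z)/\gamma_{x_Q}(z)$ has $C^s(Q)$ norm at most $C(1+|z|)^{2\lceil s\rceil}$.
\end{itemize}
\end{lemma}
\begin{proof}See Section~\ref{pf:disc}.\end{proof}

\begin{theorem}[MDNs and affine variational families]\label{thm:affine}
Assume (A1)--(A3) and let $s>0$. For either likelihood, every affine family $\cQ$ with $P\ge1$ parameters satisfies
\[
\Err(\cP,\cQ)\ge\Err(\cP_0,\cQ)\ge c\,\big(P\log(Pn)\big)^{-2s/d}.
\]
For the mixture likelihood with $K\ge M$,
\[
\Err(\cP,\Qpt)\asymp\Err(\cP,\QG)\asymp(n^2\log n)^{-2s/d}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose that the hypothesis of Lemma~\ref{lem:test} holds for some $h$, and let $\theta_\xi$ be the parameter of $q_\xi$. Draw $S=\lceil Cm/b^2\rceil$ independent copies $(Z_0^l,Z_1^l)$ of $(Z_0,Z_1)$, and put
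\[
\bar v_i(\theta)=\frac1S\sum_{l=1}^Sv_{Z_0^l+Z_1^l\theta}(x_i).
\]
By Hoeffding's inequality, with probability at least $1-2m2^me^{-Sb^2/32}>0$, every $\bar v_i(\theta_\xi)$ is within $b/4$ of $\int t(y)p_{q_\xi}(y\mid x_i)\,dy$. Fix such a draw.

Let $v$ be the vector $\bar v(\theta_\xi)$ with its coordinates clipped to $[-b,b]$. Clipping does not increase the distance to $b\xi_i$. Hence \eqref{eq:test} gives $\E\sum_i|v_i-b\xi_i|\le mb/2$, and so $\E\langle\xi,v\rangle\ge mb/2$. Apply Lemma~\ref{lem:cover} to the $mS$ pairs of an input and an affine map. Averaging and clipping do not increase distances in the maximum norm, so the range of $v$ has a $(b/4)$-net with $H\le CP\log(n/h)$. As $|v|^2\le mb^2$, Lemma~\ref{lem:corr} gives $b/4\le2b\sqrt{2H/m}$, that is,
\[
h^{-d}\le CP\log(n/h).
\]
This fails for $1/h=\lceil C_1(P\log(Pn))^{1/d}\rceil$ with $C_1$ large. For that $h$ we must have $\Err(\cP_0,\cQ)\ge2^{-d-5}b^2$, which is the claim.

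\emph{Upper bound.} Split a component into equal copies so that $f^*$ has $K$ components. Apply Lemma~\ref{lem:spline} to $\log\pi_k^*$, $\mu_k^*$ and $\sigma_k^*$. By the log-sum inequality, the KL error at $x$ is at most
\[
\KL(\pi^*\|\pi)+\sum_k\pi_k^*\,\KL\big(\phi(\cdot\,;\mu_k^*,\sigma_k^{*2})\,\|\,\phi(\cdot\,;\mu_k,\sigma_k^2)\big).
\]
Both terms are bounded by a constant times the squared error in the logits, means and scales. Thus $\Err(\cP,\Qpt)\le CV^{-2s/d}$. Finally, $\Qpt\subset\QG$, and $\QG$ is affine with $P\log(Pn)\asymp V$.
\end{proof}

\begin{theorem}[BNNs with unrestricted or independent weights]\label{thm:main}
Assume (A1)--(A3) and $0<s<d/2$. For the Gaussian likelihood with $\tau<\sigma_{\min}$,
\[
\Err(\cP,\QMF)\asymp\Err(\cP,\Qall)\asymp(n^2\log n)^{-2s/(d-2s)}.
\]
The lower bound holds already on $\cP_0$, and also for the mixture likelihood.
\end{theorem}

\begin{proof}
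\emph{Lower bound.} Suppose that the hypothesis of Lemma~\ref{lem:test} holds for $\Qall$. Draw $\xi$, then draw $w\sim q_\xi$, and put $v=(v_w(x_i))_{i\le m}$. By \eqref{eq:test}, $\E\langle\xi,v\rangle\ge3mb/4$. Lemma~\ref{lem:cover} with $P=W$ and Lemma~\ref{lem:corr} with $\delta=b/4$ give
\begin{equation}\label{eq:lower}
b^2\le C\,\frac{n^2\log(n/h)}{m}\Big(\frac{\E|v|^2}{m}+b^2\Big).
\end{equation}
Since $|v|^2\le m$, we obtain $h^{-(d-2s)}\le Cn^2\log(n/h)$. This fails for $1/h=\lceil C_1V^{1/(d-2s)}\rceil$ with $C_1$ large. Hence $\Err(\cP_0,\Qall)\ge cV^{-2s/(d-2s)}$.

\emph{Upper bound.} Choose integers $j_0$ and $J$ with $2^{j_0d}\asymp n^{1/4}$ and $2^J\asymp V^{1/(d-2s)}$. For large $n$ we have $j_0\le J/2$. Partition $[0,1)^d$ into dyadic cubes $Q$ of side $2^{-j_0}$, and write $x=x_Q+2^{-j_0}u$ for $x\in Q$. Take $\gamma_x$ from Lemma~\ref{lem:disc}.

Let $Y_Q:[0,1)\to\cY$ be the nondecreasing right-continuous step function that maps the uniform law to $\gamma_{x_Q}$. For $x\in Q$ put
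\[
\psi_x=\frac{\gamma_x}{\gamma_{x_Q}}\circ Y_Q-1.
\]
Then $1+\psi_x$ is a density on $[0,1)$, and $Y_Q$ maps it to $\gamma_x$. We will sample approximately from this density.

Set $a_{j_0}=2^{-j_0\min(s,1)}$ and $a_j=2^{-js}$ for $j>j_0$. Fix $z\in\cY$. As a function of $u$, the ratio $\gamma_x(z)/\gamma_{x_Q}(z)-1$ vanishes at $u=0$. By Lemma~\ref{lem:disc}(b), its $C^s$ norm is at most $Ca_{j_0}(1+|z|)^{2\lceil s\rceil}$ and its seminorm is at most $C2^{-j_0s}(1+|z|)^{2\lceil s\rceil}$. Lemma~\ref{lem:spline} expands it as
\[
\sum_{j\ge j_0}\sum_kc_{Q,j,k}(z)\,B_{j-j_0,k}(u),\qquad |c_{Q,j,k}(z)|\le Ca_j(1+|z|)^{2\lceil s\rceil}.
\]
Let $\psi_{j,(Q,k)}$ be $c_{Q,j,k}\circ Y_Q$ minus its integral. It is a perturbation, and the moment bounds on $\gamma_{x_Q}$ give $\|\psi_{j,(Q,k)}\|_r\le C_ra_j$. Put $I_j(x)=(Q,\lfloor2^{j-j_0}u+\zeta\rfloor)$. These indices meet the requirements of Lemma~\ref{lem:multi}. Since $\int\psi_x=0$, the centering does not change the sum, and
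\[
\psi_x=\sum_{j\ge j_0}\E\,\psi_{j,I_j(x)}.
\]

We check \eqref{eq:budget}. For all $j\ge j_0$ we have $a_j^2\le Cn^{-c}\le C2^{-c'J}$ with a constant $c'>0$. Also $2^{j_0d}\le V$, and for $j>j_0$,
\[
a_j^2\,2^{jd}/V\asymp2^{-(d-2s)(J-j)}.
\]
So \eqref{eq:budget} holds for a small $\eta=\eta(s,d)$. Apply Lemma~\ref{lem:multi} with $A$ large, and add the omitted levels $j>J$:
\[
\Big(\int\|\hat\psi_x-\psi_x\|_2^2\,dx\Big)^{1/2}
\le C\Big(2^{-AJ/2}+\sum_{j\le J}2^{-js-A(J-j)}+Jn^{-A}+2^{-Js}\Big)\le C2^{-Js}.
\]

The circuit outputs $F(x)=Y_Q(U(x))$. If the cubes are numbered by integers, this is a step function of the sum of $U(x)$ and the number of $Q$. It has $O(n^{1/4}T^2)$ steps, so Lemma~\ref{lem:arith}(a) applies. Let $p_q$ be the resulting predictive density. Data processing, \eqref{eq:basic} and $1+\hat\psi_x\ge1/2$ give
\[
\KL\big(\tilde f_x\,\|\,p_q(\cdot\mid x)\big)\le\KL\big(1+\psi_x\,\|\,1+\hat\psi_x\big)\le2\|\psi_x-\hat\psi_x\|_2^2 .
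\]
By Lemma~\ref{lem:disc}(a), the integrated error is at most $C2^{-2Js}+Ce^{-cT^2}\le CV^{-2s/(d-2s)}$. Lemma~\ref{lem:arith}(c) converts the circuit into a ReLU network with $q\in\QMF$.
\end{proof}

\begin{theorem}[BNNs with the correct noise level]\label{thm:noise}
Assume (A3) and $0<s<d/2$. For the Gaussian likelihood with $\tau=\sigma_{\min}$,
\[
\Err(\cP_0,\QMF)\asymp\Err(\cP_0,\Qall)\asymp(n^2\log n)^{-2s/(d-s)}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} We use \eqref{eq:lower} again, with a better bound on $\E|v|^2$. Put $\rho(z)=1-\exp\{-z^2/(2+2\tau^2)\}\asymp\min(z^2,1)$. Then
\[
\int e^{-y^2/2}\phi(y;z,\tau^2)\,dy=(1+\tau^2)^{-1/2}\big(1-\rho(z)\big).
\]
The true and model noise levels agree, so testing \eqref{eq:test} against $e^{-y^2/2}$ gives
\[
\E\frac1m\sum_i\rho(F_w(x_i))\le\rho(h^s)+Cb\le Cb.
\]
The function $t$ is odd, $1$-Lipschitz and bounded by $1$, so $|v_w|\le\min(|F_w|,1)$. Hence $\E|v|^2\le Cmb$, and \eqref{eq:lower} becomes $h^{-(d-s)}\le Cn^2\log(n/h)$. This fails for $1/h=\lceil C_1V^{1/(d-s)}\rceil$ with $C_1$ large, which proves the lower bound.

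\emph{Upper bound.} Expand the true mean as $\mu=\sum_{j,k}c_{j,k}B_{j,k}$. Let $j_0$ be the largest integer with $2^{j_0d}\le n^2$, choose $2^J\asymp V^{1/(d-s)}$, and put $\Delta=2^{-Js/2}$. By Lemma~\ref{lem:spline}, a circuit computes a function $\mu_0$ within $n^{-A}$ of the sum of the levels $j\le j_0$.

Let $\chi$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. For $j_0<j\le J$ put
\[
I_j(x)=\lfloor2^jx+\zeta\rfloor,\qquad\psi_{j,k}=c_{j,k}\,\chi/\Delta,\qquad a_j=2^{-js}/\Delta .
\]
Because $s<d/2$,
\[
a_j^2\le2^{-2j_0s}/\Delta^2\le Cn^{-4s/d}V^{s/(d-s)}\le Cn^{-c},\qquad a_j^2\,2^{jd}/V\asymp2^{-(d-2s)(J-j)}.
\]
Thus \eqref{eq:budget} holds. Take $U(x)$ from Lemma~\ref{lem:multi} and output $F(x)=\mu_0(x)+\Delta\chi(U(x))$. We have $\E\chi(U(x))=\int\chi\hat\psi_x$ and $\Delta\int\chi\psi_{j,k}=c_{j,k}$. For $A$ large it follows that
\[
\|\E F-\mu\|_{L^2(\mathcal X)}\le C2^{-Js}=C\Delta^2,\qquad |F-\mu|\le\Delta+C2^{-j_0s}\le C\Delta .
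\]
Fix $x$, and put $z=(y-\mu(x))/\tau$ and $D=(F(x)-\mu(x))/\tau$. Then
\[
\frac{p_q(y\mid x)}{f^*(y\mid x)}=\E\,e^{Dz-D^2/2}=1+z\,\E D+O\big(\Delta^2e^{C|z|}\big),
\]
and this ratio is at least $ce^{-C|z|}$. By \eqref{eq:basic}, the KL error at $x$ is at most $C\{(\E D)^2+\Delta^4\}$. Its integral is at most $C\Delta^4\le CV^{-2s/(d-s)}$. Lemma~\ref{lem:arith}(c) completes the proof.
\end{proof}

We record five consequences.

(i) The lower bounds hold for all $q$ in the family at once. They therefore apply to every prior, sample size and training objective. Those in Theorems~\ref{thm:main} and~\ref{thm:noise} cover the exact posterior.

(ii) In the settings of the three theorems, worst-case error $\delta$ requires, and is attained with, $V$ of order $\delta^{-d/(2s)}$, $\delta^{1-d/(2s)}$ and $\delta^{1/2-d/(2s)}$, respectively. Under the conditions of Theorem~\ref{thm:main}, a BNN with one Gaussian output thus represents multimodal densities with polynomially fewer weights than an MDN with fixed $K$.

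(iii) Under the same conditions, the variational bias discussed by \citet{ghosh} changes the exponent, since $\QG$ is polynomially worse than $\Qall$. Independence is not the cause, because $\QMF$ is optimal. By Theorem~\ref{thm:affine}, an affine family needs $P\log(Pn)\ge cV^{d/(d-2s)}$ to reach the optimal rate. For $d/4<s<d/2$ this rules out even full-covariance Gaussians.

(iv) The usual PAC-Bayes route bounds $\KL(f^*\|p_q)$ by $\E_{w\sim q}\KL(f^*\|p(\cdot\mid\cdot,w))$. The latter is at least the error of the best single network. Consequently, no argument that passes through this inequality can give a worst-case approximation term of smaller order than $V^{-2s/d}$.

(v) If $s\ge d/2$ and $\tau<\sigma_{\min}$, the upper bound of Theorem~\ref{thm:main} applies with any smoothness below $d/2$. For every $a>0$ there is then a fixed depth at which $\Err(\cP,\QMF)=O(n^{-a})$. The lower bound $cV^{-2s/d}$ for $\Qpt$ and $\QG$ holds at every fixed depth.

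\section{Discussion}\label{discuss}

The three rates come from one inequality. At resolution $h$, Lemma~\ref{lem:corr} limits the signal $h^s$ to about $\sqrt{Vh^d}$ times the size of the fluctuations that carry it. For an affine family the predictive itself has small covering numbers, and the relevant size is $h^s$. With the correct noise level, the variance of the network output is an error, which restricts the size to $h^{s/2}$. With a narrower likelihood, that variance supplies part of the true noise, and the size can be of order one. Solving for $h$ gives the denominators $d$, $d-s$ and $d-2s$.

The upper bounds are statements about representation. They use large weights and finely structured marginal distributions, whose description is much longer than one weight vector. We do not claim that the posterior or a maximizer of the evidence lower bound finds them, and we do not address the estimation terms of \citet{ghosh}. It would be interesting to know whether objectives that score the predictive density directly \citep{masegosa,morningstar} realize part of the gain. The exact rate for full-covariance Gaussians, and the dependence on depth when $s\ge d/2$, are also left open.

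\section{Appendix: Proofs of Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:cover} (Covering numbers)}\label{pf:cover}

Let $G=\lceil C/\delta\rceil$. Compare each mean output, each scale output and each difference of two logits with every point of $G^{-1}\mathbb Z\cap[-G,G]$. These $O(\delta^{-2})$ comparisons determine $v_w(x)$ within $\delta$, for two reasons. First, $\int t(y)\phi(y;\mu,\sigma^2)\,dy$ is $1$-Lipschitz in $\mu$ and in $\sigma$, and is within $C/G$ of $\pm1$ when $\pm\mu\ge G$ and $\sigma\le\sigma_{\max}$. Second, $\pi_k=1/\sum_le^{z_l-z_k}$ is Lipschitz in the logit differences, and changes by at most $Ke^{-G}$ when they are clipped to $[-G,G]$.

We use Warren's bound \citep{warren,goldberg}: $N\ge P$ real polynomials of degree at most $D$ in $P$ variables have at most $(8eDN/P)^P$ sign vectors in $\{-1,0,1\}^N$. Together with the trivial bound $3^N$, this gives $(CN)^P$ for every $N\ge1$ when $D\le L+1$.

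Fix the signs of all preactivations before layer $l$ in the $m$ networks. The $mn$ preactivations of layer $l$ are then polynomials in $\theta$ of degree at most $l$. After all hidden signs are fixed, the outputs are polynomials of degree at most $L+1$. The comparisons therefore have at most $(Cmn)^{PL}(Cm/\delta^2)^P$ outcomes. One representative of each outcome gives the net. \qed

\subsection{Proof of Lemma~\ref{lem:corr} (Correlation with random signs)}\label{pf:corr}

Let $v'$ be a nearest net point to $v$. For each fixed $u$ and $\lambda>0$ we have $\E\exp(\lambda\langle\xi,u\rangle-\lambda^2|u|^2/2)\le1$. Summing over the net and applying Jensen's inequality gives
\[
\lambda\,\E\langle\xi,v'\rangle-\tfrac12\lambda^2\,\E|v'|^2\le H .
\]
Optimizing $\lambda$ gives $\E\langle\xi,v'\rangle\le(2H\,\E|v'|^2)^{1/2}$. Now use $\|v-v'\|_\infty\le\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:test} (Test densities)}\label{pf:test}

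Fix a smooth $g_0:\R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. Let $z_1,\dots,z_m$ be the lower corners of the grid cubes of side $h$. Let $f_\xi$ have mean
\[
\mu_\xi(x)=c_0h^s\sum_i\xi_i\,g_0\big((x-z_i)/h\big).
\]
For a small constant $c_0\le1$ we have $\|\mu_\xi\|_{C^s}\le1$. Put $b=\int t(y)\phi(y;c_0h^s,\sigma_{\min}^2)\,dy$, so that $b\asymp h^s$. The identity in \eqref{eq:test} holds at $x_i=z_i+hu$ for every $u\in[1/4,3/4]^d$.

Choose $q_\xi$ with integrated KL error below $2^{-d-5}b^2$. The integral over $\mathcal X$ is the average over $i$ and $u\in[0,1]^d$ of the error at $z_i+hu$. Hence, for some $u\in[1/4,3/4]^d$, the average over $\xi$ and $i$ is at most $b^2/32$. The first inequality in \eqref{eq:basic} and Jensen's inequality finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:arith} (Network arithmetic)}\label{pf:arith}

(a) A step function is an affine combination of thresholds. A number in $[0,n^A]$ has $O(1)$ integer digits in base $\kappa=\lfloor n^{1/4}\rfloor$. The leading digit is a step function with at most $\kappa$ steps. Subtracting its contribution and repeating gives all digits, and hence the floor. This also gives quotients and remainders on division by a fixed integer.

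The product of two digits $u,u'$ is a function of the integer $\kappa u+u'<\sqrt n$. The product of two nonnegative integers is a fixed linear combination of $O(1)$ such products. Signed integers are handled by adding $n^A$ to each factor and subtracting the resulting affine terms.

For digit extraction, let $k_0=\lceil A\log_2n\rceil$ and $0\le k\le k_0$. The number $2^{k_0-k}$ is a step function of $k$, and $\lfloor z/2^k\rfloor=\lfloor z\,2^{k_0-k}/2^{k_0}\rfloor$. Taking a remainder isolates the required block.

(b) Split the address into two indices in $\{1,\dots,\nu\}$, and compute their indicator vectors $e,e'$ with $O(\nu)$ thresholds. If the entries are $w_{lk}$, the requested one equals
\[
\sum_{k=1}^\nu\Big(\sum_{l=1}^\nu w_{lk}e_l-n^A(1-e'_k)\Big)_+ .
\]

(c) Replace each threshold by $(z/\delta+1)_+-(z/\delta)_+$, which equals $\mathbf 1\{z\ge0\}$ unless $-\delta<z<0$. A random weight leaving a threshold unit is first separated from it by one ReLU unit acting as the identity. Then only constant weights are duplicated, so independence is preserved. Clip the mean outputs to a bounded interval containing their original range.

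For each input and each realization of the weights, the new network agrees with the circuit once $\delta$ is small. The predictive densities therefore converge pointwise as $\delta\to0$. Their logarithms are bounded in absolute value by a multiple of $1+y^2$, uniformly in $\delta$. Dominated convergence applies to the KL error. \qed

\subsection{Proof of Lemma~\ref{lem:spline} (Spline approximation)}\label{pf:spline}

The spline characterization of Besov spaces \citep{devore}, applied to $C^s\subset B^s_{\infty,\infty}$ and degree $r_0>s$, gives an expansion with $|c_{j,k}|\le C2^{-js}\|g\|_{C^s}$; see also \citet{suzuki}. Apply it to $g$ minus its Taylor polynomial of degree $\lceil s\rceil-1$ at the origin. This difference has norm at most $C[g]_s$. The polynomial is a combination of the $B_{0,k}$ with coefficients at most $C\|g\|_{C^s}$. This proves the first claim.

Consider one level with $2^j\le n^{O(1)}$ and integer coefficients of size $n^{O(1)}$. The spline has Lipschitz constant $n^{O(1)}$, so rounding $x$ down to a polynomially fine grid causes an error below any prescribed power of $1/n$. At a rounded input, a fixed integer multiple of the spline is an integer polynomial of bounded degree in the local grid coordinates and $(r_0+1)^d$ coefficients. Lemma~\ref{lem:arith} evaluates it with $O(1)$ lookups and small circuits. Coefficients are stored with an offset to make them nonnegative.

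Now choose $2^{Jd}\asymp V$. Drop the levels $j>J$, and round each remaining $c_{j,k}$ to a multiple of $2^{-Js-(J-j)}$. The total error is $O(2^{-Js})$. A coefficient at level $j$ then takes $b_j=O(J-j+1)$ bits, which is $O(\log n)$. Pack $\lceil(\log n)/b_j\rceil$ coefficients into each table entry. Level $j$ needs at most $1+Cn^2(J-j+1)2^{-(J-j)d}$ entries, and the square roots of these numbers sum to $O(n)$. All levels can therefore be evaluated in parallel, rescaled and added, in width $O(n+J\sqrt n)=O(n)$.

For the last claim, round the coefficients to multiples of $n^{-A-1}$ and store one per entry. The table sides sum to $O(\sum_{j\le j_0}2^{jd/2})=O(n)$. \qed

\subsection{Proof of Lemma~\ref{lem:code} (Storing marginals in independent weights)}\label{pf:code}

(i) \textit{Reduction to a finite field.} Choose a prime $p\in[n^{4A+1},2n^{4A+1}]$. Replace each $\psi_i$ by its averages on the intervals $[k/p,(k+1)/p)$. This preserves the integral and does not increase the $L^r$ norm. It changes $\psi_i$ on a set of measure at most $\sqrt n/p\le n^{-4A}$, and hence by at most $2an^{-A}$ in $L^2$, by H\"older's inequality. We may now regard $\psi_i$ as a function on $\mathbb F_p$ with the uniform measure.

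(ii) \textit{One bit for a block.} Split the indices into $\lceil m/\ell\rceil$ consecutive blocks of size at most $\ell<p$. Fix a block and number its indices $i=1,2,\dots$. Let $R$ be a uniformly random polynomial of degree less than $r$ over $\mathbb F_p$. By interpolation, its values at any $r$ distinct points are independent and uniform. Put
\[
S(R)=\sum_i\psi_i(R(i)).
\]
The $r$-th moment of $S$ is the same as for fully independent summands. The Marcinkiewicz--Zygmund and Minkowski inequalities give $\E S^r\le C(\sum_i\|\psi_i\|_r^2)^{r/2}\le C(\ell a^2)^{r/2}$.

Let $S'$ be $S$ clipped to $[-1/4,1/4]$, and put $\Gamma=S'-\E S'$. Then $|\Gamma|\le1/2$ and $\E\Gamma=0$. Draw independent uniform polynomials $R_0,R_1$, and then a bit $\beta$ with
\[
\Pr(\beta=1\mid R_0,R_1)=\frac{1+\Gamma(R_1)-\Gamma(R_0)}2 .
\]
Each value of $\beta$ contributes $(1+\Gamma)/2$ to the density of $R_\beta$ relative to the uniform law. So $R_\beta$ has density $1+\Gamma$, and $R_\beta(i)$ has density $1+\hat\psi_i$, where
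\[
\hat\psi_i(k)=\E[\Gamma(R)\mid R(i)=k]\ge-\tfrac12 .
\]
By pairwise independence, $\psi_i(k)=\E[S(R)\mid R(i)=k]$, and the spaces of centered functions of the different $R(i)$ are orthogonal. Bessel's inequality gives
\[
\sum_i\|\psi_i-\hat\psi_i\|_2^2\le\operatorname{Var}(S-S')\le\E\,S^2\mathbf 1\{|S|>1/4\}\le4^{r-2}\,\E S^r\le C(\ell a^2)^{r/2}.
\]
There are at most $2m/\ell$ blocks. Summing over them, and adding the error from (i), gives the stated bound.

(iii) \textit{One weight for $\lfloor\log_2n\rfloor$ blocks.} Arrange the blocks in at most $\nu^2$ groups of at most $\lfloor\log_2n\rfloor$ blocks. The blocks of a group share one pair $(R_0,R_1)$, and each has its own bit, drawn as in (ii). Sharing does not affect the law of $R_\beta(i)$ for any single index. Encode the $2r$ coefficients and the bits of a group as one integer below $np^{2r}=n^{O(1)}$. Draw the groups independently, and use their integers as the table in Lemma~\ref{lem:arith}(b). The weights are then independent.

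On input $i$, the circuit finds the group, the block and the position $i'$ within the block by division. It looks up the integer, extracts $R_0$, $R_1$ and $\beta$, and evaluates $R_\beta(i')$ modulo $p$. This takes $O(1)$ operations from Lemma~\ref{lem:arith}(a). The output is $(R_\beta(i')+U')/p$, where $U'$ is an independent uniform variable on $[0,1)$. \qed

\subsection{Proof of Lemma~\ref{lem:multi} (Multilevel sampling)}\label{pf:multi}

We may increase $A$ so that every index set has size at most $n^A$. Put
\[
\omega_j=2^{-\eta(J-j)},\qquad\lambda_j=\omega_j\Big/\sum_{l=j_1}^J\omega_l\asymp\omega_j,\qquad\nu_j=\lceil n\omega_j\rceil .
\]
Choose an even $r\ge4$ with $\eta(r-2)/2\ge A$. At level $j$, apply Lemma~\ref{lem:code} to the functions $\psi_{j,i}/\lambda_j$, with $\nu=\nu_j$ and $a=Ca_j/\omega_j$. Call the resulting densities $1+\hat\psi_{j,i}$. The block size satisfies $\ell\le1+C2^{jd}/(V\omega_j^2)$, so \eqref{eq:budget} gives
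\[
\ell a^2\le C\omega_j^{-4}a_j^2\big(1+2^{jd}/V\big)\le C\omega_j^2 .
\]
Therefore the errors $e_{j,i}=\lambda_j\hat\psi_{j,i}-\psi_{j,i}$ have root mean square $L^2$ norm, over $i$, at most $Ca_j(2^{-A(J-j)}+n^{-A})$.

Run all levels in parallel on the inputs $I_j(x)$, with storage weights independent of the indices. Call the outputs $U_j$. Use one more independent uniform variable to select a level $j^*$ with probabilities $\lambda_j$, and output
\[
U(x)=U_{j^*}=\sum_j\big(U_j-1+\mathbf 1\{j^*=j\}\big)_+ .
\]
The width is $O(\sum_j(\nu_j+\sqrt n))=O(n)$. The density of $U(x)$ is $1+\sum_j\lambda_j\E\,\hat\psi_{j,I_j(x)}$, which is at least $1/2$. By Jensen's inequality,
\[
\int_{\mathcal X}\|\E\,e_{j,I_j(x)}\|_2^2\,dx\le2^{-jd}\sum_i\|e_{j,i}\|_2^2 .
\]
There are $O(2^{jd})$ indices at level $j$, so the triangle inequality over $j$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:disc} (Discretizing the mixing law)}\label{pf:disc}

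The true parameter vector $\vartheta(x)$ lies in the compact convex set of $\vartheta=(\pi_k,\mu_k,\sigma_k)_{k\le M}$ allowed by (A1)--(A2). On this set define
\[
G_\vartheta(z)=\sum_k\pi_k\,\phi(z;\mu_k,\sigma_k^2-\tau^2),\qquad
\bar\gamma_\vartheta(z)=\frac{G_\vartheta(z)}{\sum_{z'\in\cY}G_\vartheta(z')},\qquad\gamma_x=\bar\gamma_{\vartheta(x)} .
\]
For $\sigma$ bounded below, Poisson summation gives
\[
T^{-1}\sum_{z\in T^{-1}\mathbb Z}\phi(z;\mu,\sigma^2)=1+O(e^{-cT^2}),
\]
uniformly in $\mu$. Also $G_\vartheta(z)\le Ce^{-cz^2}$. Hence $T^{-1}\sum_{z\in\cY}G_\vartheta(z)=1+O(e^{-cT^2})$, and the moments of $\bar\gamma_\vartheta$ are uniformly bounded.

(a) The product $\phi(z;\mu_k,\sigma_k^2-\tau^2)\phi(y;z,\tau^2)$ equals $\phi(y;\mu_k,\sigma_k^2)$ times a Gaussian density in $z$. The latter has variance $\tau^2(1-\tau^2/\sigma_k^2)$, which is bounded below. So, uniformly in $y$,
\[
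T^{-1}\sum_{z\in T^{-1}\mathbb Z}G_{\vartheta(x)}(z)\,\phi(y;z,\tau^2)=f^*(y\mid x)\big(1+O(e^{-cT^2})\big).
\]
Write $f^*$ for $f^*(\cdot\mid x)$. Removing the terms with $|z|>T$ and normalizing gives $\int|f^*-\tilde f_x|(y^2+T^2)\,dy\le Ce^{-cT^2}$. Moreover $|\log(f^*/p)|\le C(y^2+T^2)$. Part (a) follows from
\[
\KL(f^*\|p)=\int(f^*-\tilde f_x)\log\frac{f^*}{p}+\KL(\tilde f_x\|p)-\KL(\tilde f_x\|f^*).
\]

(b) Since $\pi_k\ge\varepsilon$, differentiation gives $|\partial_\vartheta^\alpha G_\vartheta(z)|\le C_\alpha(1+|z|)^{2|\alpha|}G_\vartheta(z)$. By the moment bounds, each derivative of the normalizing sum is at most a constant times that sum in absolute value. Therefore
\[
|\partial_\vartheta^\alpha\bar\gamma_\vartheta(z)|\le C_\alpha(1+|z|)^{2|\alpha|}\,\bar\gamma_\vartheta(z).
\]
The convex hull of $\vartheta(Q)$ has diameter $O(n^{-c})$, and $|z|\le T$. The bound for $|\alpha|=1$ shows that $\log\bar\gamma_\vartheta(z)$ varies by $O(T^2n^{-c})$ on this hull. For large $n$ we thus have $\bar\gamma_\vartheta(z)\le2\gamma_{x_Q}(z)$ there. All derivatives of $\bar\gamma_\vartheta(z)/\gamma_{x_Q}(z)$ of order at most $\lceil s\rceil$ are then bounded by $C(1+|z|)^{2\lceil s\rceil}$. Composing with the $C^s$ map $\vartheta(\cdot)$ proves (b). \qed

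\end{document}
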